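\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Robust Equilibria Need Not Exist in Separable Competing Mechanism Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the existence results of Han (2023) for competing mechanism games hold with a continuum of types. Actions are finite, there are at least three agents, utilities and the positive density of types are continuous, and agents' utilities are additively separable across principals. I construct a zero-sum game among three principals whose minmax values over Bayesian incentive compatible (BIC) direct mechanisms have a positive sum. It has no robust perfect Bayesian equilibrium (PBE), not even an approximate one. Agents' utilities do not depend on types, principals' utilities are polynomials, and the density of types is analytic and arbitrarily close to uniform. A two-principal version has no approximate equilibrium in BIC direct mechanisms. The first example is sharp in two respects, if one takes the existence of continuation equilibria after deviations for granted, as Han does. With two principals, a robust PBE always exists. With any number of principals, approximate robust PBE exist under independent private values, and whenever the density and the agents' utilities are polynomials.
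\end{abstract}

\section{Introduction}

When several principals contract with the same agents, each of them can ask the agents what his rivals have offered. Direct mechanisms are then restrictive (Epstein and Peters (1999)), and principals can use the agents' reports to punish one another (Yamashita (2010)). The usual concern with such games is that they have too many equilibria.

Han (2023) obtains a tractable theory from two ingredients. Agents' utilities are additively separable across principals, and equilibria are \emph{robust}: a deviation must be unprofitable whichever equilibrium the agents play in the deviator's own mechanism. He shows that the robust PBE allocations are the profiles of BIC direct mechanisms that give each principal at least his minmax value. Those that can be sustained without punishments, the \emph{market-information invariant} ones, are the Nash equilibria of the game in which principals choose BIC direct mechanisms.

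\subsection{Motivation}

Separability seems to settle existence as well. In Myerson's (1982) example of nonexistence, a principal's set of incentive compatible mechanisms jumps when his rival's mechanism changes. Under separability this set is fixed and convex, and the principals' utilities are multilinear. Han accordingly asserts that the set is compact (his Proposition 3), that an equilibrium in BIC direct mechanisms exists (his Corollary 1), and hence that some allocation gives every principal his minmax value.

These assertions are correct for finite types and actions. With a continuum of types, the fixed point argument needs a topology in which strategy sets are compact and utilities are jointly continuous. Suppose that agents are indifferent and that two principals both choose the action $\pm1$ given by the $n$th binary digit of a uniform type. This sequence of mechanisms has no norm-convergent subsequence. It converges weakly to zero, yet the product of the two actions is always one. So neither the norm topology nor the weak topology will do. The question is whether existence can be recovered, perhaps for smooth primitives or for approximate equilibria.

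\subsection{Main Results}

All results concern finite actions, at least three agents, continuous utilities that are separable for the agents, and a continuous positive density of types. In an approximate equilibrium principals may forgo a small gain, while agents optimize exactly.

The main result, Theorem \ref{thm:three}, is that existence cannot be recovered in general. Three principals each take a binary decision. One agent wants every decision to be $+1$, another wants every decision to be $-1$, and a third is uninformed and indifferent. The two types have density $1+\eta\kappa$ on the unit square, where $\kappa$ is analytic. The principals' utilities are polynomials that sum to zero. For every $\eta\in(0,1]$, their minmax values sum to more than a fixed positive constant. Hence there is no approximate robust PBE, however weak the correlation. Theorem \ref{thm:direct} gives a similar example with two principals and no approximate equilibrium in BIC direct mechanisms, which refutes Han's Corollary 1.

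The source of the examples is that opposed agents must be kept exactly indifferent among their reports. An arbitrarily weak correlation can therefore impose infinitely many linear restrictions on a mechanism. Proposition \ref{prop:realize} shows that a large class of such restrictions is generated, up to a small uniform error, by analytic densities. I use them to make each principal reveal, through one binary decision, a plan of play on an infinite tree, where best replies cannot be made mutually consistent.

Two positive results show that the main example cannot be simplified in the natural directions. Like Han's results, they presuppose that continuation equilibria exist after deviations. First, three principals are needed: with two, an exact robust PBE exists (Theorem \ref{thm:two}). Second, the analytic density cannot be replaced by a polynomial. Under a finite rank condition, which covers polynomial primitives and independent private values, approximate robust PBE exist for any number of principals (Theorem \ref{thm:rank}). In particular they exist in the examples at $\eta=0$.

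Sections \ref{sec:model} and \ref{sec:notion} set out the model and the solution concept. Section \ref{sec:direct} develops the construction, Section \ref{sec:robust} contains the results on robust PBE, and Section \ref{sec:discussion} discusses their scope.

\subsection{Related literature}

Myerson's (1982) example is finite and rests on the dependence of one principal's incentive constraints on another's mechanism. Attar, Campioni and Piaser (2023) show that it has a PBE once a deviator cannot select the continuation equilibrium. For general type spaces, Roberson (2026) proves existence when the \emph{agents'} constraints are relaxed by $\varepsilon$, and exact existence in a class of contests. Here the agents' constraints are exact and do not interact across principals, and relaxing the principals' optimality does not restore existence.

Ordinary Bayesian games with finite actions have equilibria when the distribution of types has a density with respect to a product measure (Milgrom and Weber (1985)). Without that condition, Simon and Tomkowicz (2018, 2022) construct games with three and with two players that have no measurable approximate equilibrium. The idea of a best-reply rule on a tree that no measurable strategy can nearly obey is theirs. Lemma \ref{lem:tree} is a variant suited to the present purpose, and its proof follows the analysis of endogeny in Aldous and Bandyopadhyay (2005). What is new here is that incentive constraints produce this phenomenon from smooth and nearly independent information, and that it can rule out individual rationality altogether.

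Two further ingredients are borrowed. Lemma \ref{lem:opposed}, which describes BIC mechanisms for two opposed agents, is due to Kattwinkel, Niemeyer, Preusser and Winter (2026). They study a single principal and show that richer correlation shrinks his set of BIC mechanisms. The third principal in Theorem \ref{thm:three} adapts the ``kibitzer'' whom Borgs et al.\ (2010) use to show that equilibria of three-player repeated games are hard to compute.

\section{General Competing Mechanisms\label{sec:model}}

There are $J\geq2$ principals and $I\geq3$ agents. Agent $i$'s type lies in a compact metric space $X_i$, which carries a probability measure $\mu_i$ with full support. The type profile $x\in X=\prod_iX_i$ has a continuous and strictly positive density $f$ with respect to $\mu=\bigotimes_i\mu_i$. Principal $j$ has a finite set $A_j^\circ$ of actions, and $A_j=\Delta(A_j^\circ)$. His utility is $v_j(a,x)$, and agent $i$'s is $\sum_ju_{ij}(a_j,x)$. Utilities are continuous in $x$ and are extended multilinearly to lotteries. These assumptions hold throughout.

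A direct mechanism is a measurable map $\pi_j:X\to A_j$. A profile $\pi$ of direct mechanisms gives principal $j$ the utility $V_j(\pi)=\int v_j(\pi(x),x)f(x)\,d\mu$, which is Lipschitz in the $L^1$ norm. Write
\[
U_{ij}(x_i,x_i')=\int u_{ij}\big(\pi_j(x_i',x_{-i}),x\big)f(x)\,d\mu_{-i}.
\]
The mechanism $\pi_j$ is \emph{BIC} if, for every $i$, almost every $x_i$ and every $x_i'$,
\begin{equation}
U_{ij}(x_i,x_i)\geq U_{ij}(x_i,x_i').\label{eq:bic}
\end{equation}
Let $\Pi_j^B$ be the set of BIC mechanisms, where mechanisms that agree almost everywhere are identified. It contains the constant mechanisms.

\begin{lemma}\label{lem:compact}
(i) If (\ref{eq:bic}) holds for every $i$ and almost every pair $(x_i,x_i')$, then $\pi_j$ agrees almost everywhere with a BIC mechanism. (ii) $\Pi_j^B$ is convex and weakly compact in $L^2(\mu)$.
\end{lemma}

\begin{proof}
(i) The functions $U_{ij}(\cdot,x_i')$ are equicontinuous, so their essential supremum $\bar U$ over $x_i'$ is continuous. Checking on a countable dense set of types shows that almost every report $x_i'$ satisfies $U_{ij}(\cdot,x_i')\leq\bar U$ everywhere. Modify $\pi_j$ so that it treats each remaining report as one fixed report with this property, and do so for every agent. The interim utilities from the unmodified reports do not change. By hypothesis $U_{ij}(x_i,x_i)\geq\bar U(x_i)$ almost everywhere, so the modified mechanism is BIC.

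(ii) The set is convex and bounded, so it suffices to show that it is norm closed. A convergent sequence has a subsequence that converges almost everywhere. Along it, for almost every report, the interim utilities of all types converge. The limit therefore satisfies the hypothesis of (i).
\end{proof}

A \emph{general mechanism} $\gamma_j$ is a measurable map to $A_j$ from messages sent by the agents and by principal $j$ himself. It is \emph{standard} if it ignores his own message. Principals simultaneously choose mechanisms from sets $\Gamma_j$. The agents observe all mechanisms, each principal observes only his own, and then all messages are sent.

Following Yamashita (2010), any finite or countable list $\pi_j^1,\pi_j^2,\ldots$ of BIC mechanisms defines a \emph{recommendation mechanism}. Each agent announces an index and a type. If a strict majority announces $n$, then $\pi_j^n$ is applied to the announced types, and otherwise $\pi_j^1$ is. I assume only that $\Gamma_j$ contains these standard mechanisms.

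\section{Notion of Equilibrium\label{sec:notion}}

Let $c_j$ be a profile of mixed strategies of communicating with principal $j$, including his own. Call $c_j$ \emph{agent-optimal} for $\gamma_j$ if almost every type of each agent $i$ maximizes her expectation of $u_{ij}$. By separability, this does not depend on the other mechanisms. The induced direct mechanism $g_j(\gamma_j,c_j)$ is then BIC, since any type can copy the messages of any other.

\begin{definition}\label{def:robust}
Let $\varepsilon\geq0$. An \emph{$\varepsilon$-robust PBE} consists of mechanisms $\gamma_l^*$ and agent-optimal strategies $c_l^*$ in which each principal's own message is optimal, together with agent-optimal strategies $c_l^*(\gamma_j)$ for $\gamma_l^*$, $l\neq j$, after every unilateral deviation $\gamma_j\neq\gamma_j^*$. Non-deviators do not change their own message strategies. The allocation $\pi^*=(g_l(\gamma_l^*,c_l^*))_l$ must satisfy
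\[
V_j\big(g_j(\gamma_j,c_j),\,g_{-j}(\gamma_{-j}^*,c_{-j}^*(\gamma_j))\big)\leq V_j(\pi^*)+\varepsilon
\]
for every deviation $\gamma_j$ and every agent-optimal $c_j$ in which $j$'s own message is optimal. The equilibrium is \emph{market-information invariant} if $c_l^*(\gamma_j)=c_l^*$ always. A \emph{robust PBE} is a $0$-robust PBE.
\end{definition}

For $\varepsilon=0$ this is Han's Definition 4 as he applies it in the proof of his Theorem 2, where a principal does not reconsider his message after a deviation that he cannot observe. I omit the requirement that a continuation equilibrium exist at every profile of mechanisms. The negative results below are therefore not caused by badly behaved subgames. The positive results give equilibria in the full sense when those continuation equilibria exist, a proviso that Han also makes.

A profile $\pi\in\prod_j\Pi_j^B$ is an \emph{$\varepsilon$-equilibrium in BIC direct mechanisms} if no principal $j$ gains more than $\varepsilon$ by changing his mechanism within $\Pi_j^B$. Principal $j$'s minmax value is
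\[
\underline V_j=\inf_{\pi_{-j}\in\Pi_{-j}^B}\ \sup_{\pi_j\in\Pi_j^B}V_j(\pi_j,\pi_{-j}).
\]
The next lemma is the version of Han's Theorems 1 and 2 that I need.

\begin{lemma}\label{lem:han}
Let $\pi\in\prod_j\Pi_j^B$.
\begin{enumerate}
\item[(i)] If $\pi$ is an $\varepsilon$-robust PBE allocation, then $V_j(\pi)\geq\underline V_j-\varepsilon$ for all $j$.
\item[(ii)] $\pi$ is a market-information invariant $\varepsilon$-robust PBE allocation if and only if it is an $\varepsilon$-equilibrium in BIC direct mechanisms.
\item[(iii)] If, for every $j$, the infimum in $\underline V_j$ is attained and $V_j(\pi)\geq\underline V_j$, then $\pi$ is a robust PBE allocation.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $I\geq3$, it is agent-optimal in a recommendation mechanism to announce any common index and report truthfully. Let $j$ deviate to a recommendation mechanism whose list is $L^1$-dense in $\Pi_j^B$. The prescribed communication with his rivals induces some $\pi_{-j}'\in\Pi_{-j}^B$. Robustness applies to every common index, so $\sup_{\pi_j'}V_j(\pi_j',\pi_{-j}')\leq V_j(\pi)+\varepsilon$. This proves (i). Under invariance $\pi_{-j}'=\pi_{-j}$, which proves necessity in (ii).

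For sufficiency in (ii), let each principal $l$ list only $\pi_l$ and let agents always report truthfully to non-deviators. For (iii), let $l$ also list his component of a minimizer in $\underline V_j$ for each $j\neq l$, and let the agents select it when $j$ deviates. In both cases a deviator can induce only a BIC mechanism, which gives the required inequality.
\end{proof}

\section{Competing BIC direct mechanisms\label{sec:direct}}

The examples use the following \emph{opposed-agents environment}. Every principal has the actions $-1$ and $+1$, and a lottery is identified with its mean. There are three agents. Agents 1 and 2 have types in $[0,1]$ with Lebesgue measure, and agent 3 has a single type. For every $j$,
\[
u_{1j}=a_j,\qquad u_{2j}=-a_j,\qquad u_{3j}=0.
\]
The density $f$ has uniform marginals. A direct mechanism is a function $\pi:[0,1]^2\to[-1,1]$, and all principals have the same set of BIC mechanisms, denoted $\Pi^B(f)$.

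Call $\kappa:[0,1]^2\to[-\frac12,\frac12]$ an \emph{analytic perturbation} if it extends to an entire function and integrates to zero in each variable. Then $1+\eta\kappa$ is a density of the required kind for every $\eta\in[0,1]$.

\subsection{Restrictions imposed by weak correlation}

\begin{lemma}[Kattwinkel et al.\ (2026), Lemma 1]\label{lem:opposed}
A direct mechanism $\pi$ belongs to $\Pi^B(f)$ if and only if the two functions
\[
N_1(x_1,x_1')=\int\pi(x_1',x_2)f(x_1,x_2)\,dx_2,\qquad N_2(x_2,x_2')=\int\pi(x_1,x_2')f(x_1,x_2)\,dx_1
\]
are almost everywhere equal to the same constant $c$.
\end{lemma}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:compact}(i). For necessity, put $c=\int\pi f$. Integrating agent 1's constraints over $(x_1,x_1')$ gives $c\geq\int\pi$, and integrating agent 2's gives $c\leq\int\pi$. Hence $N_i(x_i,x_i')=N_i(x_i,x_i)$ almost everywhere. Integrating this equality for $i=2$ over $x_2$ gives $\int\pi(x_1,x_2')\,dx_1=c$ for almost every $x_2'$. Integrating it for $i=1$ over $x_1'$ then gives $N_1(x_1,x_1)=c$. The argument for $N_2$ is symmetric.
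\end{proof}

Call a closed subspace $S$ of $L^2[0,1]$ \emph{admissible} if its elements have mean zero and the orthogonal complement of $\R\one\oplus S$ has an infinite orthonormal basis of bounded functions. For admissible $S_1$ and $S_2$, let
\[
K(S_1,S_2)=\{\pi\in\R\one\oplus(S_1\otimes S_2):\ \|\pi\|_\infty\leq1\}.
\]

\begin{proposition}\label{prop:realize}
Let $S_1,S_2$ be admissible and $0<\theta\leq\frac12$. There is an analytic perturbation with $|\kappa|\leq\theta$ such that $\Pi^B(1+\eta\kappa)$ is the same for all $\eta\in(0,1]$ and lies within Hausdorff distance $\theta$ of $K(S_1,S_2)$ in the $L^\infty$ norm.
\end{proposition}

\begin{proof}
Let $(\beta_{in})_{n\geq1}$ be the bounded orthonormal basis associated with $S_i$. For a small $\zeta\in(0,1)$, choose polynomials $\alpha_{in}$ with mean zero such that $\sum_n\|\alpha_{in}-\beta_{in}\|_2\|\beta_{in}\|_\infty\leq\zeta$. Define
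\[
R_i\varphi=\varphi+\sum_n\langle\varphi,\alpha_{in}-\beta_{in}\rangle\beta_{in}.
\]
Then $\|R_i\varphi-\varphi\|_\infty\leq\zeta\|\varphi\|_2$, so $R_i$ is invertible on $L^2$. Also $R_i\one=\one$, and the adjoint satisfies $R_i^*\one=\one$ and $R_i^*\beta_{in}=\alpha_{in}$. This has two consequences:
\begin{enumerate}
\item[(a)] $\varphi$ is orthogonal to $\one$ and to every $\alpha_{in}$ if and only if $R_i\varphi\in S_i$;
\item[(b)] if $\sum_n|d_n|<\infty$ and $\sum_nd_n\alpha_{in}=0$, then every $d_n$ is zero.
\end{enumerate}
Choose $\lambda_n\in(0,2^{-n}]$ so that $\lambda_n|\alpha_{1n}(z_1)\alpha_{2n}(z_2)|\leq\theta2^{-n}$ for all complex $z_1,z_2$ of modulus at most $n$. Then
\[
\kappa(x_1,x_2)=\sum_n\lambda_n\alpha_{1n}(x_1)\alpha_{2n}(x_2)
\]
is an analytic perturbation with $|\kappa|\leq\theta$.

Fix $\eta>0$ and write $\psi=\pi-c$. The condition $N_1=c$ in Lemma \ref{lem:opposed} says that, for almost every $x_1'$,
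\[
\langle\psi(x_1',\cdot),\one\rangle+\eta\sum_n\lambda_n\langle\psi(x_1',\cdot),\alpha_{2n}\rangle\,\alpha_{1n}(x_1)=0\quad\text{for almost every }x_1.
\]
Integration over $x_1$ shows that the first term vanishes, and by (b) so does every inner product in the sum. By (a), the condition is therefore equivalent to $R_2\psi(x_1',\cdot)\in S_2$ for almost every $x_1'$. Put $R=R_1\otimes R_2$. Since $R_1$ is invertible, this means $R\psi\in L^2\otimes S_2$. Likewise $N_2=c$ means $R\psi\in S_1\otimes L^2$. As $R\one=\one$,
\[
\Pi^B(1+\eta\kappa)=\{\pi:\ \|\pi\|_\infty\leq1,\ R\pi\in\R\one\oplus(S_1\otimes S_2)\}.
\]

Acting on one variable of a function in $L^\infty([0,1]^2)$, each $R_i$ is within $\zeta$ of the identity. So if $\zeta$ is small, $R$ and $R^{-1}$ are within $\theta/2$ of the identity on that space. The maps $\pi\mapsto R\pi/(1+\theta/2)$ and $\pi\mapsto R^{-1}\pi/(1+\theta/2)$ then send $\Pi^B(1+\eta\kappa)$ into $K(S_1,S_2)$ and back, and move no point by more than $\theta$.
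\end{proof}

\subsection{Plans on a tree}

Give each vertex of the infinite rooted ternary tree an independent label, uniform on $[-1,1]\times\{-1,1\}^3$, and let $\Omega$ be the resulting probability space. A point $\omega\in\Omega$ consists of the root label $(\xi,s_1,s_2,s_3)$ and three labelled subtrees $\omega_1,\omega_2,\omega_3$. These are independent, and each $\omega_m$ is distributed like $\omega$. A \emph{plan} is a measurable function from $\Omega$ to $[-1,1]$. For plans $p$ and $q$, define
\[
Gq(\omega)=\xi+\sum_{m=1}^3s_mq(\omega_m),\qquad r(p,q)=\E\big[\,|Gq|-p\,Gq\,\big].
\]
A player with payoff $\E[p\,Gq]$ gains $r(p,q)\geq0$ by switching from $p$ to the best reply $\sgn Gq$.

\begin{lemma}\label{lem:tree}
All plans $p$ and $q$ satisfy $r(p,q)+r(q,p)>2^{-14}$.
\end{lemma}

\begin{proof}
Suppose that both terms are at most $2^{-14}$, and put $\bar p=\sgn Gq$ and $\bar q=\sgn Gp$. Since $\xi$ has density $\frac12$ and is independent of the rest of $Gq$, we have $\Pr(|Gq|\leq y)\leq y$. In particular $\bar p=\pm1$ almost surely, and $r(p,q)=\E[\,|Gq|\,|p-\bar p|\,]$. With $D=\E|p-\bar p|$,
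\[
yD-r(p,q)\leq2\,\E(y-|Gq|)^+\leq y^2\qquad(y\geq0).
\]
Taking $y=D/2$ gives $D\leq2\sqrt{r(p,q)}\leq\frac1{64}$. In the same way $\E|q-\bar q|\leq\frac1{64}$.

For a plan $g$ with values $\pm1$, let $\Maj g$ be the majority of the three signs $s_mg(\omega_m)$. It equals $\sgn Gg$ almost surely. The signs of $Gq$ and $G\bar q$ differ only when $\xi$ falls in an interval of length $|Gq-G\bar q|$ that is independent of $\xi$. Hence
\begin{equation}
\Pr(\bar p\neq\Maj\bar q)\leq\tfrac32\,\E|q-\bar q|\leq\tfrac3{128},\qquad\text{and likewise}\quad\Pr(\bar q\neq\Maj\bar p)\leq\tfrac3{128}.\label{eq:maj}
\end{equation}

Let $\mathcal F_n$ be generated by the labels at depth less than $n$, so that $\mathcal F_0$ is trivial. Put $\rho_n(g)=\E\big[\E[g\mid\mathcal F_n]^2\big]$. For plans with values $\pm1$ we have $|\rho_n(g)-\rho_n(g')|\leq4\Pr(g\neq g')$. The majority of three signs is $(y_1+y_2+y_3-y_1y_2y_3)/2$. By independence of the subtrees, $\E[\Maj g\mid\mathcal F_{n+1}]$ is this polynomial evaluated at $y_m=s_m\E[g\mid\mathcal F_n](\omega_m)$. These three variables are independent, with mean zero and second moment $\rho_n(g)$. Therefore
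\[
\rho_0(\Maj g)=0,\qquad\rho_{n+1}(\Maj g)=\frac{3\rho_n(g)+\rho_n(g)^3}4.
\]
By (\ref{eq:maj}), $\rho_0(\bar p)$ and $\rho_0(\bar q)$ are at most $\frac3{32}$. If $\rho_n(\bar p)$ and $\rho_n(\bar q)$ are at most $\frac12$, then $\rho_{n+1}(\bar p)$ and $\rho_{n+1}(\bar q)$ are at most $\frac{13}{32}+\frac3{32}=\frac12$. So $\rho_n(\bar p)\leq\frac12$ for all $n$. But martingale convergence gives $\rho_n(\bar p)\to\E[\bar p^2]=1$, a contradiction.
\end{proof}

The next step turns the choice of a BIC mechanism into the choice of a pair of plans $\Theta_j=(P_j,Q_j)$. Define the bilinear form $b(p,q)=\E[p(\omega)\sum_ms_mq(\omega_m)]$. It satisfies
\begin{equation}
\E[p\,Gq]=\E[\xi p]+b(p,q),\qquad b(\one,q)=0.\label{eq:b}
\end{equation}
For $j\neq l$, put
\[
B_{jl}=b(P_j,Q_l)+b(P_l,Q_j),\qquad B_{jl}'=b(Q_j,P_l)+b(Q_l,P_j).
\]
A \emph{plan game} is one in which each principal $j$ chooses a pair $\Theta_j$, and each payoff $w_j$ is a constant plus a linear combination of terms $B_{kl}$, $B_{kl}'$, $\E[gP_l]$ and $\E[gQ_l]$, where $k\neq l$ and $g$ is bounded and measurable.

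\begin{lemma}\label{lem:simulate}
Fix a plan game and $\delta>0$. In the opposed-agents environment there are utilities $v_j$, polynomial in $x$, an analytic perturbation $\kappa$, and a relation ``$\pi$ represents $\Theta$'' such that for every density $1+\eta\kappa$ with $\eta\in(0,1]$:
\begin{enumerate}
\item[(i)] every BIC mechanism represents a pair of plans, and every pair of plans is represented by a BIC mechanism;
\item[(ii)] if each $\pi_l$ represents $\Theta_l$, then $|V_j(\pi)-w_j(\Theta)|\leq\delta$ for all $j$.
\end{enumerate}
If $\sum_jw_j=0$, one can take $\sum_jv_j=0$.
\end{lemma}

\begin{proof}
Draw independently $\omega\in\Omega$, a uniform $m\in\{1,2,3\}$, a uniform $\chi\in\{1,2\}$, and a pair $(t,t')$ that is uniform on the six points $(\pm1,0)$ and $(\pm\frac12,\pm\frac12)$. Every moment of $(t,t')$ that is odd in $t$ or in $t'$ vanishes, and
\[
\E[t^2]=\tfrac12,\qquad\E[t'^2]=\tfrac16,\qquad\E[t^2t'^2]=\tfrac1{24}.
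\]
This probability space is standard and atomless, so it can be identified, up to null sets, with agent 2's type space $[0,1]$. For $\Theta=(P,Q)\in L^2(\Omega)^2$, define a function of $x_2$ by
\[
L\Theta=\begin{cases}tP(\omega)+t'Q(\omega_m)&\text{if }\chi=1,\\ tQ(\omega)+t'P(\omega_m)&\text{if }\chi=2.\end{cases}
\]
We have $\|L\Theta\|_\infty\leq1$ exactly when $P$ and $Q$ are plans, up to null sets. Moreover $\|L\Theta\|_2^2=\frac13(\|P\|_2^2+\|Q\|_2^2)$, so the range $S_2$ of $L$ is closed and the orthogonal projection onto it is $3LL^*$.

The space $S_2$ is admissible. Its elements have mean zero. Since $L$ is bounded on both $L^1$ and $L^\infty$, the projection preserves boundedness. Bounded functions are therefore dense in the orthogonal complement of $\R\one\oplus S_2$, and the Gram--Schmidt process gives a basis of bounded functions. The basis is infinite because the complement contains $tt'g(\omega)$ for every bounded $g$. For the same reasons the line $S_1$ spanned by $\sigma(x_1)=\sgn(x_1-\frac12)$ is admissible.

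Every element of $K=K(S_1,S_2)$ has the form $c+\sigma L\Theta$ with $|c|+\|L\Theta\|_\infty\leq1$. So $\Theta$ is a pair of plans, and every pair occurs, with $c=0$. For $\pi_j=c_j+\sigma L\Theta_j$, the moments above give, under the uniform density,
\begin{align*}
\E\big[4\cdot\one_{\{\chi=1\}}\,\sigma t\,g(\omega)\,\pi_j\big]&=\E[gP_j],&\E\big[144\cdot\one_{\{\chi=1\}}\,s_mtt'\,\pi_j\pi_l\big]&=B_{jl},\\
\E\big[4\cdot\one_{\{\chi=2\}}\,\sigma t\,g(\omega)\,\pi_j\big]&=\E[gQ_j],&\E\big[144\cdot\one_{\{\chi=2\}}\,s_mtt'\,\pi_j\pi_l\big]&=B_{jl}'.
\end{align*}
Hence there are bounded measurable utilities $v_j^0(a,x)$, multilinear in $a$, whose expectations on $K^J$ under the uniform density are exactly $w_j(\Theta)$. In the zero-sum case take $v_J^0=-\sum_{j<J}v_j^0$.

Now take a small $\theta>0$ and the perturbation $\kappa$ of Proposition \ref{prop:realize}. Say that $\pi$ represents $\Theta$ if it is within $\theta$ in $L^\infty$ of some $c+\sigma L\Theta\in K$. This gives (i). For each pure action profile $a$, choose a polynomial $v_j(a,\cdot)$ within $\theta$ of $v_j^0(a,\cdot)$ in $L^1$, except that $v_J=-\sum_{j<J}v_j$ in the zero-sum case. Replacing $v_j$ by $v_j^0$, then the density by $1$, and then the mechanisms by the nearby elements of $K$ changes $V_j$ by $O(\theta)$. The implied constant depends only on $J$ and the bounds on the $v_j^0$. So (ii) holds when $\theta$ is small.
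\end{proof}

\subsection{Market-information invariant robust PBE allocations}

\begin{theorem}\label{thm:direct}
In the opposed-agents environment with two principals, there are polynomial utilities $v_1,v_2$ and an analytic perturbation $\kappa$ with the following property. For every density $1+\eta\kappa$ with $\eta\in(0,1]$ and every $\varepsilon\leq2^{-16}$, there is no $\varepsilon$-equilibrium in BIC direct mechanisms and no market-information invariant $\varepsilon$-robust PBE.
\end{theorem}

\begin{proof}
Consider the plan game with $w_1=B_{12}+\E[\xi P_1]$ and $w_2=B_{12}'+\E[\xi Q_2]$. By (\ref{eq:b}), the terms of $w_1$ that involve $P_1$ sum to $\E[P_1\,GQ_2]$, so principal 1 can gain $r(P_1,Q_2)$ by changing $P_1$ alone. Similarly principal 2 can gain $r(Q_2,P_1)$ by changing $Q_2$ alone. By Lemma \ref{lem:tree}, one of these gains exceeds $2^{-15}$.

Apply Lemma \ref{lem:simulate} with $\delta=2^{-18}$. At every profile of BIC mechanisms some principal can gain more than $2^{-15}-2\delta>2^{-16}$. The second assertion follows from Lemma \ref{lem:han}(ii).
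\end{proof}

\section{Robust PBE allocations\label{sec:robust}}

Theorem \ref{thm:direct} leaves open equilibria sustained by punishments. To exclude them as well, one must show that no allocation gives all principals their minmax values. The idea is to add a third principal who proposes alternative plans for the other two and collects from them what they would have gained by following his proposals.

\begin{theorem}\label{thm:three}
In the opposed-agents environment with three principals, there are polynomial utilities with $v_1+v_2+v_3=0$ and an analytic perturbation $\kappa$ such that, for every density $1+\eta\kappa$ with $\eta\in(0,1]$,
\[
\underline V_1+\underline V_2+\underline V_3>3\cdot2^{-16}.
\]
For these densities there is no $\varepsilon$-robust PBE for any $\varepsilon\leq2^{-16}$.
\end{theorem}

\begin{proof}
Using (\ref{eq:b}), define
\begin{align*}
\Phi_1&=B_{12}-B_{32}+\E[\xi(P_1-P_3)]=\E[(P_1-P_3)\,GQ_2]+b(P_2,Q_1-Q_3),\\
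\Phi_2&=B_{21}'-B_{31}'+\E[\xi(Q_2-Q_3)]=\E[(Q_2-Q_3)\,GP_1]+b(Q_1,P_2-P_3).
\end{align*}
The last term in each line is a by-product of the symmetry of $B$ and $B'$. It is controlled by $D_1=\E[1-Q_1]$ and $D_2=\E[1-P_2]$. Indeed, $b(\one,\cdot)=0$ gives
\begin{equation}
|b(P_2,Q_1-Q_3)|=|b(P_2-\one,Q_1-Q_3)|\leq6D_2,\qquad|b(Q_1,P_2-P_3)|\leq6D_1.\label{eq:side}
\end{equation}
Consider the zero-sum plan game
\begin{align*}
w_1&=\Phi_1+6D_2-12D_1,\\
w_2&=\Phi_2+6D_1-12D_2,\\
w_3&=-\Phi_1-\Phi_2+6D_1+6D_2.
\end{align*}

Whatever the others choose, principal 1 can reply with $(P_1,Q_1)=(P_3,\one)$. Then $D_1=0$, and $w_1\geq0$ by (\ref{eq:side}). Likewise principal 2 obtains $w_2\geq0$ with $(P_2,Q_2)=(\one,Q_3)$. Principal 3 can reply with $P_3=\sgn GQ_2$ and $Q_3=\sgn GP_1$. By (\ref{eq:side}) and Lemma \ref{lem:tree}, he then obtains
\[
w_3\geq r(P_1,Q_2)+r(Q_2,P_1)>2^{-14}.
\]

Apply Lemma \ref{lem:simulate} with $\delta=2^{-18}$. Any BIC mechanisms of $j$'s rivals represent pairs of plans, and $j$'s reply to those pairs is represented by a BIC mechanism. Hence $\underline V_1\geq-\delta$, $\underline V_2\geq-\delta$ and $\underline V_3\geq2^{-14}-\delta$. The sum is at least $13\cdot2^{-18}>3\cdot2^{-16}$. In an $\varepsilon$-robust PBE the principals' utilities sum to zero, so Lemma \ref{lem:han}(i) would give $\sum_j\underline V_j\leq3\varepsilon$.
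\end{proof}

The example extends to any $J\geq3$ by adding principals who have one action and zero utility. The rest of this section shows that it needs three principals and a density of infinite rank.

\subsection{Two principals}

\begin{theorem}\label{thm:two}
Under the assumptions of Section \ref{sec:model}, a robust PBE exists if $J=2$.
\end{theorem}

\begin{proof}
The sets $\Pi_1^B$ and $\Pi_2^B$ are convex and weakly compact by Lemma \ref{lem:compact}. Each $V_j$ is affine and weakly continuous in each mechanism separately. By the minimax theorem of Sion (1958), a separately affine and separately continuous function on a product of two compact convex sets has a saddle point. So the infimum in $\underline V_j$ is attained, and $j$ has a mechanism $\pi_j^*$ that yields at least $\underline V_j$ against every BIC mechanism of his rival. Lemma \ref{lem:han}(iii) applies to $(\pi_1^*,\pi_2^*)$.
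\end{proof}

The game of Theorem \ref{thm:direct} therefore has a robust PBE, but in every such equilibrium the agents' communication with one principal must respond to the other's offer. Market information, usually seen as the cause of multiplicity, is here necessary for existence.

\subsection{Environments of finite rank}

\begin{definition}
The environment has \emph{finite rank} if there are finite-dimensional spaces $W_k$ of continuous functions on $X_k$, containing the constants, such that $x_{-i}\mapsto u_{ij}(a_j,x)f(x)$ belongs to $W_{-i}=\bigotimes_{k\neq i}W_k$ for all $i$, $j$, $a_j$ and $x_i$.
\end{definition}

Independent private values have finite rank: take $\mu$ to be the distribution of types and $W_k$ the constants. So does any environment with Euclidean types in which $f$ and the $u_{ij}$ are polynomials. The condition places no restriction on the principals' utilities.

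\begin{theorem}\label{thm:rank}
Under the assumptions of Section \ref{sec:model}, suppose that the environment has finite rank. Then for every $J$ and every $\varepsilon>0$ there is an $\varepsilon$-equilibrium in BIC direct mechanisms, and hence a market-information invariant $\varepsilon$-robust PBE.
\end{theorem}

The proof averages BIC mechanisms over small cells, finds an equilibrium among the averages, and then restores exact incentive compatibility. The last step uses the following lemma, whose argument by exposed faces is in the spirit of Olech (1966).

\begin{lemma}\label{lem:select}
Let $Z$ be a bounded measurable correspondence from a probability space to the nonempty compact convex subsets of a Euclidean space. Let $\Lambda z=\int gz$, where $g$ is a bounded measurable matrix-valued function. If $z^n$ are measurable selections of $Z$ with $\Lambda z^n\to\tau$, then there are measurable selections $\hat z^n$ with $\Lambda\hat z^n=\tau$ and $\|\hat z^n-z^n\|_1\to0$.
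\end{lemma}

\begin{proof}
Let $C$ be the convex set of values of $\Lambda$ on selections, and argue by induction on its dimension. Suppose first that $C$ contains the closed ball of some radius $\varrho>0$ about $\tau$ in its affine hull, as it does in dimension zero. Put $\epsilon_n=|\Lambda z^n-\tau|$. If $\epsilon_n=0$, keep $z^n$. Otherwise choose a selection $y^n$ with $\Lambda y^n=\tau-\varrho(\Lambda z^n-\tau)/\epsilon_n$, and take $\hat z^n=(\varrho z^n+\epsilon_ny^n)/(\varrho+\epsilon_n)$.

In the remaining case there is a linear functional $\ell$, not constant on $C$, with $\ell(\tau)=\sup_C\ell$. Let $Z'(x)$ be the set of maximizers of $\ell(g(x)z)$ over $Z(x)$. The supremum of $\ell$ on $C$ is the integral of these maxima, so the shortfall of $z^n$ from the pointwise maximum tends to zero in $L^1$. Every subsequence has a further subsequence along which the shortfall tends to zero almost everywhere, and then so does $\dist(z^n(x),Z'(x))$, by compactness. Thus this distance tends to zero in $L^1$. Replace $z^n$ by its nearest point in $Z'$. The set $C$ associated with $Z'$ has smaller dimension, so the induction hypothesis applies.
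\end{proof}

Partition each $X_i$ into finitely many Borel cells of positive measure and diameter at most $1/n$. Let $E_n$ average a function on $X$ over the cells of the product partition.

\begin{lemma}\label{lem:round}
Under finite rank, $\sup_{\pi_j\in\Pi_j^B}\dist_{L^1}(E_n\pi_j,\Pi_j^B)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Fix $j$ and regard mechanisms as maps into $\R^d$, where $d=|A_j^\circ|$. Let $T_k$ be the orthogonal projection onto $W_k$, acting on the $k$th variable. It is an integral operator with a continuous kernel. Put $M_i=\prod_{k\neq i}T_k$ and $T=\prod_kT_k$, so that $M_iM_k=T$ for $i\neq k$. View $M_i\pi$ either as a function on $X$ or as a map from $X_i$ to the Euclidean space $W_{-i}\otimes\R^d$. Finite rank gives a continuous map $\varphi_i$ into that space such that, for every mechanism $\pi$,
\[
U_{ij}(x_i,x_i')=\langle\varphi_i(x_i),M_i\pi(x_i')\rangle.
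\]
Let $Y_i\subset W_{-i}\otimes\R^d$ be the closure of the set of projections of measurable maps $X_{-i}\to A_j$. It is compact and convex, and the $d$ components of each of its elements sum to one.

Take any BIC mechanisms $\tilde\pi^n$ and put $\pi^n=E_n\tilde\pi^n$. It suffices to show that every subsequence has a further subsequence along which $\dist(\pi^n,\Pi_j^B)\to0$.

\emph{Step 1: interim targets.} Let $H_i^n\subset Y_i$ be the closed convex hull of the range of $M_i\tilde\pi^n$. Pass to a subsequence along which $H_i^n\to H_i$ in the Hausdorff metric for every $i$, and $T\pi^n\to\tau$. Let $Z_i(x_i)$ be the set of maximizers of $\langle\varphi_i(x_i),\cdot\rangle$ over $H_i$.

The functions in $W_{-i}$ are uniformly continuous, so $M_i\pi^n(x_i)$ differs by $o(1)$ from the average of $M_i\tilde\pi^n$ over the cell of $x_i$. That average lies in $H_i^n$. Because $\tilde\pi^n$ is BIC and $\varphi_i$ is uniformly continuous, the average maximizes $\langle\varphi_i(x_i),\cdot\rangle$ over $H_i^n$ up to $o(1)$. Hence $\dist(M_i\pi^n(x_i),Z_i(x_i))\to0$ for every $x_i$. Nearest points give measurable selections $z_i^n$ of $Z_i$ with $\|z_i^n-M_i\pi^n\|_1\to0$, and therefore $T_iz_i^n\to\tau$. By Lemma \ref{lem:select} we may also assume that $T_iz_i^n=\tau$ for every $i$.

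\emph{Step 2: a uniform approximation to the targets.} Fix $\delta>0$. Below, the constants in $O(\delta)$ depend only on $I$, $d$ and the projections $T_k$. Call $x_i$ exceptional if $|z_i^n(x_i)-M_i\pi^n(x_i)|>\delta$. Take $n$ so large that the exceptional types of each agent have measure at most $\delta$. For each $i$, choose finitely many maps $X_{-i}\to A_j$ whose projections form a $\delta$-net of $Y_i$. To an exceptional $x_i$ assign the first such map $h$ whose projection is within $\delta$ of $z_i^n(x_i)$.

Define $\hat\pi(x)=\pi^n(x)$ if no type in $x$ is exceptional. Otherwise define $\hat\pi(x)=h(x_{-i})$, where $i$ is the first agent with an exceptional type and $h$ is the map assigned to $x_i$. Then $\|\hat\pi-\pi^n\|_1=O(\delta)$. Outside a set of measure at most $I\delta$, the section $\hat\pi(x_i,\cdot)$ equals $h$ if $x_i$ is exceptional and $\pi^n(x_i,\cdot)$ if it is not. So $e_i=z_i^n-M_i\hat\pi$ is $O(\delta)$ uniformly on $X$.

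\emph{Step 3: meeting the targets exactly.} The function $e=\tau-T\hat\pi$ equals $T_ie_i$ for every $i$, so it too is uniformly $O(\delta)$. Put
\[
\pi'=\hat\pi+\sum_ie_i-(I-1)e.
\]
We have $M_ie_i=e_i$, and $M_ie_k=M_ie=e$ for $k\neq i$. Thus $M_i\pi'=z_i^n$ for every $i$. The components of $\pi'$ sum to one, and each is at least $-C\delta$ for a constant $C$. Add $C\delta$ to every component and divide by $1+dC\delta$. The result is a direct mechanism $\pi''$ with $\|\pi''-\pi^n\|_1=O(\delta)$.

Finally, $M_i\pi''$ is a positive multiple of $z_i^n$ plus a constant. The point $z_i^n(x_i)$ maximizes $\langle\varphi_i(x_i),\cdot\rangle$ over $H_i$, which contains the whole range of $z_i^n$. So $\pi''$ is BIC. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
By Lemma \ref{lem:compact}, the sets $E_n\Pi_j^B$ are compact, convex and finite-dimensional. The game with these strategy sets and the multilinear utilities $V_j$ has a Nash equilibrium $\pi^n$. Since $\pi_{-j}^n$ is constant on cells and $v_jf$ is uniformly continuous,
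\[
V_j(\pi_j,\pi_{-j}^n)=V_j(E_n\pi_j,\pi_{-j}^n)+o(1)\leq V_j(\pi^n)+o(1),
\]
uniformly over $\pi_j\in\Pi_j^B$. By Lemma \ref{lem:round}, $\pi^n$ is within $o(1)$ in $L^1$ of a profile of BIC mechanisms. For large $n$ that profile is an $\varepsilon$-equilibrium, and Lemma \ref{lem:han}(ii) completes the proof.
\end{proof}

\section{Discussion\label{sec:discussion}}

The examples leave intact Han's reduction of robust PBE to inequalities in BIC direct mechanisms. They show that those inequalities can be inconsistent. They also show that approximating the distribution of types is no guide to existence. The density in Theorem \ref{thm:three} is a uniform limit of polynomial densities, obtained by truncating the series for $\kappa$, and each of these admits $\varepsilon$-robust PBE for every $\varepsilon>0$.

\subsection{Standard mechanisms and mixed strategies}

The only deviation used in Lemma \ref{lem:han}(i) is a standard mechanism. Theorem \ref{thm:three} therefore holds whether or not principals can send messages to themselves.

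Randomizing over mechanisms does not help either. Let $j$ deviate to a recommendation mechanism with a dense list. The agents observe the realized mechanisms of his rivals, and their prescribed communication induces a BIC profile $\pi_{-j}$. For any $\delta>0$ they can announce the least $n$ with $V_j(\pi_j^n,\pi_{-j})>\underline V_j-\delta$. So robustness again requires an expected utility of at least $\underline V_j-\varepsilon$ for each $j$, while the three utilities sum to zero.

\subsection{Limits of the results}

The examples rely on exact incentive compatibility and on exactly opposed interests. They survive small changes in the principals' utilities, but I do not claim that they survive changes in the agents' utilities. They also say nothing against the existence of an ordinary PBE, in which agents may answer a deviation by babbling. Finally, for three or more principals, Theorem \ref{thm:rank} gives only approximate equilibria. I have not settled whether finite rank alone guarantees an exact one.

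\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AB} Aldous, D. J. and A. Bandyopadhyay (2005): ``A survey of max-type recursive distributional equations,'' \emph{Annals of Applied Probability} 15, 1047--1110.

\bibitem{ACP} Attar, A., E. Campioni and G. Piaser (2023): ``Equilibrium (non-)existence in games with competing principals,'' \emph{Economics Letters} 224.

\bibitem{BCIKMP} Borgs, C., J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni and C. Papadimitriou (2010): ``The myth of the folk theorem,'' \emph{Games and Economic Behavior} 70, 34--43.

\bibitem{EP} Epstein, L. G. and M. Peters (1999): ``A revelation principle for competing mechanisms,'' \emph{Journal of Economic Theory} 88, 119--160.

\bibitem{Han} Han, S. (2023): ``Robust equilibria in general competing mechanism games,'' arXiv:2109.13177, version of August 2023.

\bibitem{KNPW} Kattwinkel, D., A. Niemeyer, J. Preusser and A. Winter (2026): ``Eliciting information from opposing factions,'' arXiv:2205.10910. First circulated in 2022 as ``Mechanisms without transfers for fully biased agents.''

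\bibitem{MW} Milgrom, P. R. and R. J. Weber (1985): ``Distributional strategies for games with incomplete information,'' \emph{Mathematics of Operations Research} 10, 619--632.

\bibitem{My} Myerson, R. B. (1982): ``Optimal coordination mechanisms in generalized principal--agent problems,'' \emph{Journal of Mathematical Economics} 10, 67--81.

\bibitem{Ol} Olech, C. (1966): ``Extremal solutions of a control system,'' \emph{Journal of Differential Equations} 2, 74--101.

\bibitem{Ro} Roberson, B. (2026): ``Interacting principal-agent games,'' arXiv:2602.20281.

\bibitem{ST1} Simon, R. S. and G. Tomkowicz (2018): ``A Bayesian game without $\epsilon$-equilibria,'' \emph{Israel Journal of Mathematics} 227, 215--231.

\bibitem{ST2} Simon, R. S. and G. Tomkowicz (2022): ``A measure theoretic paradox from a continuous colouring rule,'' arXiv:2203.11158.

\bibitem{Si} Sion, M. (1958): ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics} 8, 171--176.

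\bibitem{Ya} Yamashita, T. (2010): ``Mechanism games with multiple principals and three or more agents,'' \emph{Econometrica} 78, 791--801.

\end{thebibliography}

\end{document}
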